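# Stable Conformal Prediction Sets: Coverage from the Smallest Miss

Claude

*Autonomous unpublished manuscript*

## Abstract

Given exchangeable data and a stable learning algorithm, the `stabCP` method of Ndiaye (2022) builds, from one model fit, a set that contains the next response with probability at least $1-\alpha$. Existing proofs show that this set contains the full conformal set, and then call on the validity theorem for full conformal prediction. We give a direct proof. Hide each label in turn and, among the labels that the method misses, take the one with the smallest score. That miss exhibits at least $(1-\alpha)(n+1)$ smaller scores, whose labels must therefore be covered. The argument needs no intermediate prediction set, rank lemma or quantile lemma. It applies to both descriptions of `stabCP` in the original paper. One of them needs a non-degeneracy condition, and we show by example that the condition cannot be dropped.

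## 1. Introduction

A prediction is more useful when it comes with a set of plausible values for the response. Conformal prediction (Vovk et al., 2005; Shafer & Vovk, 2008) supplies such a set, with a finite-sample guarantee, whenever the data are exchangeable. Its full version trains one model for each candidate response, which is rarely possible in regression. Ndiaye (2022) showed that one model suffices if changing one label moves the scores by a known, bounded amount. The main theorem of that paper says that the resulting set contains the exact conformal set and has coverage at least $1-\alpha$.

**Contribution.** We prove the coverage guarantee by one extremal choice, applied to the errors of `stabCP` itself. The proof relies on no outside result. We also include the containment statement, whose original one-line proof we do not improve.

Ndiaye (2022) describes `stabCP` both as a level set and by a closed formula, which is what the algorithm returns. The two differ in their treatment of ties and rounding. We prove containment for both, and coverage for the closed formula, under exactly the original assumptions. Coverage of the level set, read literally, is false in degenerate cases (Section 4). The same proof establishes it once an exact tie is excluded.

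**Notation.** We write $[m]=\{1,\dots,m\}$, fix $\alpha\in(0,1)$, and put
$$t=(1-\alpha)(n+1),$$
which need not be an integer. For $z\in\mathbb R$, let $y_i(z)=y_i$ for $i\in[n]$ and $y_{n+1}(z)=z$. Counts run over $i\in[n+1]$ unless stated otherwise. We suppress the dependence of prediction sets on $\alpha$ and the data. All maps are assumed measurable.

## 2. Conformal Prediction

We make the two usual assumptions throughout. The pairs $(x_1,y_1),\dots,(x_{n+1},y_{n+1})$ are exchangeable, and the learning algorithm does not depend on the order of its training data. Everything except $y_{n+1}$ is observed.

For a candidate $z$, let $\mu_z$ be the model trained on $(x_i,y_i(z))_{i\in[n+1]}$. A real-valued function $S$ gives the scores
$$E_i(z)=S\big(y_i(z),\mu_z(x_i)\big),\qquad i\in[n+1].$$
Ndiaye (2022) defines the conformity function and the exact conformal set by
$$\pi(z)=1-\frac{\#\{i:E_i(z)\le E_{n+1}(z)\}}{n+1},\qquad \Gamma=\{z:\pi(z)\ge\alpha\}.$$
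The more common convention gives the slightly larger set
$$\Gamma_{\rm full}=\big\{z:\#\{i:E_i(z)<E_{n+1}(z)\}<t\big\}.$$
We need these sets only to state containment.

### 2.1. Computational Limitations and Previous Works

Testing whether $z$ belongs to either set requires fitting $\mu_z$, so it is natural to look for a computable superset. Lei et al. (2013) found one for kernel density scores, through their sandwiching lemma. Ndiaye (2022) found one for any learner that is stable in a sense close to that of Bousquet & Elisseeff (2002). That proof bounds $\pi$, passes to level sets, and applies a lemma on the distribution of ranks. Razafindrakoto et al. (2026, Section 3.2) follow the same route with bounds that may depend on $z$.

The simplest earlier proof we know is that of Lee & Zhang (2025, Section 2). After bounding the scores by stability, it has four steps.

1. Quantiles are monotone, so the stable set contains the full conformal set.
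2. The scores at the true label are exchangeable.
3. Comparing the test score with the empirical quantile gives the same answer if that score is replaced by $+\infty$ inside the quantile.
4. One of $n+1$ exchangeable scores is at most their empirical $(1-\alpha)$-quantile with probability at least $1-\alpha$.

Steps 2–4 are the validity theorem for full conformal prediction. For proofs that allow ties, see Tibshirani et al. (2019, Lemma 1 and Theorem 1) and Romano et al. (2019, Lemmas 1 and 2). Step 3 can be absorbed into step 1 by defining the full set through the quantile of all $n+1$ scores. Validity can also be deduced from permutation tests (Tibshirani et al., 2026, Section 2.2). In each variant, one proves coverage for an auxiliary set and then transfers it.

Our proof uses a classical scheme: count the errors on a fixed sample, then average over the choice of test point. This scheme underlies conformal prediction itself (Vovk et al., 2005). It is explicit in the deterministic lemma on $p$-values of Harrison (2012) and in the count of "strange points" of Barber et al. (2021). Our contribution is to apply it directly to the output of `stabCP`, where taking one minimum completes the count.

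## 3. Coverage via Algorithmic Stability

**Definition 3.1** (Stability; Ndiaye, 2022). The model is *stable* with bounds $\tau_1,\dots,\tau_{n+1}\in[0,\infty)$ if
$$|S(q,\mu_z(x_i))-S(q,\mu_{z_0}(x_i))|\le\tau_i\qquad\text{for all } i\in[n+1]\text{ and } q,z,z_0\in\mathbb R.$$

The method fits the single model $\mu_{\hat z}$ at a guess $\hat z$. The guess and the bounds may be arbitrary functions of the observed data, with no symmetry required. They may also use a random seed independent of the data, which we then hold fixed. Set
$$L_i(z)=S\big(y_i(z),\mu_{\hat z}(x_i)\big)-\tau_i,\qquad U_i(z)=S\big(y_i(z),\mu_{\hat z}(x_i)\big)+\tau_i .$$
Definition 3.1, with $q=y_i(z)$ and $z_0=\hat z$, says that
$$L_i(z)\le E_i(z)\le U_i(z).\tag{1}$$

For $i\in[n]$, the number $U_i$ does not depend on $z$. Let $Q$ be the $\lceil t\rceil$-th smallest of $U_1,\dots,U_n,+\infty$. The closed formula for `stabCP` is
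$$\Gamma_{\rm stab}=\{z:S(z,\mu_{\hat z}(x_{n+1}))\le Q+\tau_{n+1}\}.$$
For $S(a,b)=|a-b|$, this is the interval with center $\mu_{\hat z}(x_{n+1})$ and radius $Q+\tau_{n+1}$ returned by Algorithm 1 of Ndiaye (2022). By the definition of $Q$,
$$z\notin\Gamma_{\rm stab}\iff U_i<L_{n+1}(z)\ \text{ for at least } t \text{ indices } i\in[n].\tag{2}$$

The level-set description uses
$$\pi_{\rm lo}(z)=1-\frac{\#\{i:L_i(z)\le U_{n+1}(z)\}}{n+1},\qquad \pi_{\rm up}(z)=1-\frac{\#\{i:U_i(z)\le L_{n+1}(z)\}}{n+1},$$
and the sets $\Gamma_{\rm lo}=\{\pi_{\rm lo}\ge\alpha\}$ and $\Gamma_{\rm up}=\{\pi_{\rm up}\ge\alpha\}$. The original paper identifies $\Gamma_{\rm up}$ with $\Gamma_{\rm stab}$ when $\tau_{n+1}>0$.

The next two statements correspond to its Proposition 3.2, Corollary 3.3 and Proposition 3.4. The first is proved as it is there, and is not used in proving the second.

**Proposition 3.2** (Containment). *If the model is stable, then*
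$$\pi_{\rm lo}\le\pi\le\pi_{\rm up},\qquad \Gamma_{\rm lo}\subset\Gamma\subset\Gamma_{\rm up},\qquad \Gamma\subset\Gamma_{\rm full}\subset\Gamma_{\rm stab}.$$

*Proof.* By (1), at every $z$ we have $U_i\le L_{n+1}\Rightarrow E_i\le E_{n+1}\Rightarrow L_i\le U_{n+1}$, and likewise with strict inequalities. Counting indices gives every claim except $\Gamma\subset\Gamma_{\rm full}$. That inclusion holds because the index $n+1$ is counted in the definition of $\Gamma$ and not in that of $\Gamma_{\rm full}$. ∎

**Theorem 3.3** (Coverage guarantee). *If the model is stable, then*
$$\mathbb P(y_{n+1}\in\Gamma_{\rm stab})\ge1-\alpha .$$

*Proof.* Let $e_i=E_i(y_{n+1})$ be the score of pair $i$ under the model trained on all $n+1$ true pairs. For each $j\in[n+1]$, run the method with pairs $j$ and $n+1$ swapped, so that $y_j$ is the hidden label. Call $j$ *covered* if the output contains $y_j$, and *missed* otherwise.

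In every run, restoring the hidden label gives the same training set up to order, so pair $i$ gets the same score $e_i$. Hence (1) and (2), applied in run $j$ at $z=y_j$, show that
$$\text{if } j \text{ is missed, then } e_i<e_j \text{ for at least } t \text{ indices } i.\tag{3}$$

Take a missed $j$ with the smallest $e_j$. The indices in (3) have smaller scores, so they are covered. Thus at least $t$ indices are covered, which is also true if none is missed.

By exchangeability, every index is covered with the same probability $p=\mathbb P(y_{n+1}\in\Gamma_{\rm stab})$. The expected number of covered indices is therefore $(n+1)p\ge t$, that is, $p\ge1-\alpha$. ∎

The $n+1$ runs occur only in the proof. The method still fits one model.

### 3.1. The Level-Set Form

The set $\Gamma_{\rm up}$ counts an equality $U_i=L_{n+1}$ against the candidate. To obtain (3) for it, we exclude one exact coincidence.

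**Corollary 3.4.** *Suppose that the model is stable and that, almost surely, no $i\in[n+1]$ satisfies*
$$E_i=U_i=L_{n+1}=E_{n+1}\quad\text{at } z=y_{n+1}.\tag{4}$$
*Then $\mathbb P(y_{n+1}\in\Gamma_{\rm up})\ge1-\alpha$.*

*Proof.* If $y_{n+1}\notin\Gamma_{\rm up}$, then more than $t$ indices satisfy $E_i\le U_i\le L_{n+1}\le E_{n+1}$ at $z=y_{n+1}$. Since (4) is excluded, each of them has $e_i<e_{n+1}$. By exchangeability, the same reasoning holds almost surely in all $n+1$ runs. This gives (3), and the rest of the proof is unchanged. ∎

The hypothesis holds in either of the following cases.

- Almost surely, $\tau_{n+1}>0$ and the scores $e_i$ are distinct. Positivity rules out (4) for $i=n+1$, and distinctness rules it out for $i\le n$.
- The inequality in Definition 3.1 is strict for $i=n+1$. Then $L_{n+1}<E_{n+1}$, whatever the ties. Increasing a valid $\tau_{n+1}$ by any positive amount achieves this.

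If $t$ is an integer and the scores are almost surely distinct, coverage holds even when $\tau_{n+1}=0$. A missed $j$ then gives at least $t+1$ indices with $e_i\le e_j$, and discarding $j$ itself leaves (3).

### 3.2. Batch Approximation and Other Bounds

Ndiaye (2022) also combines several guesses $\hat z_1,\dots,\hat z_d$, which amounts to intersecting their sets. A label missed by the intersection is missed for some guess, so (3) still holds. Theorem 3.3 and Corollary 3.4 therefore extend to the intersection, with the hypothesis of the corollary imposed for each guess.

The proof uses stability only through $E_i\le U_i$ and $L_{n+1}\le E_{n+1}$ at the true label. It thus applies unchanged to the leave-one-out bounds of Lee & Zhang (2025). With (2) as the definition of the set, it also applies to the candidate-dependent bounds of Razafindrakoto et al. (2026).

## 4. Examples

Two examples show why $\Gamma_{\rm up}$ needs a condition. Both use $S(a,b)=|a-b|$.

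**Rounding.** Let the $y_i$ be independent and uniform on $[0,1]$, let the learner always return $0$, and take $\tau_i=0$. Then $\Gamma_{\rm up}=\Gamma$. The rank of $y_{n+1}$ is uniform on $[n+1]$, so both sets have coverage $\lfloor t\rfloor/(n+1)$. For $n=10$ and $\alpha=0.1$, this is $9/11<0.9$.

The rank lemma of Ndiaye (2022, Lemma 2.1) therefore fails as printed, and containing $\Gamma$ does not by itself imply coverage $1-\alpha$. If we take $\tau_{n+1}>0$ in this example, $\Gamma$ is unchanged, but Corollary 3.4 gives the stated coverage for $\Gamma_{\rm up}$.

**Ties.** Positive bounds alone are not enough. Let $c(y)=\min\{1,\max\{0,y\}\}$, and consider the order-independent learner
$$\mu(x)=1+\sum_{l=1}^{n+1}c(y_l)\,\big(2\cdot\mathbb 1_{x_l=x}-1\big).$$
Changing one label moves each prediction by at most $1$, so the bounds $\tau_i=1$ are valid. Let the $x_i$ be independent and uniform on $[0,1]$, let every $y_i$ be $0$, and take $\hat z=1$ and $\alpha>1/(n+1)$, so that $t<n$.

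Almost surely, $\mu_{\hat z}(x_i)=0$ for $i\le n$ and $\mu_{\hat z}(x_{n+1})=2$. Hence $U_i=1$ for $i\le n$ and $L_{n+1}(z)=|z-2|-1$, which gives
$$\Gamma_{\rm up}=(0,4),\qquad \Gamma_{\rm stab}=[0,4].$$
The first set has coverage $0$ and the second has coverage $1$. The example also shows that no positive amount can, in general, be removed from the radius $Q+\tau_{n+1}$.

## 5. Discussion

The earlier proofs are short once the validity of full conformal prediction is granted, so the saving in length is modest. The simplification lies in what has to be proved. We keep the stability inequality, the symmetry of the learner, and one average over the test index. Taking a minimum replaces the auxiliary prediction set, the comparison of quantiles, and the rank or quantile lemma. Ties and non-integer values of $t$ need no separate treatment in Theorem 3.3.

The proof also shows what the full fit is for. It puts all $n+1$ observations on one scale, on which every miss lies above at least $t$ other observations.

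Like the original theorem, ours takes valid bounds $\tau_i$ as given. Deriving them for a particular learner is a separate problem, treated by Ndiaye (2022, Section 3.3) and Lee & Zhang (2025). When no bounds are available, the tournament correction of Bhattacharyya et al. (2026) gives a different approximation, with coverage at least $1-2\alpha$.
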